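# Bounding the Misclassification Rate of the Second Moment Functional Classifier by a Scalar Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiao, Frostig & Ombao bound the misclassification probability of their second moment-based functional classifier (SMFC) by four times the ratio of score variability to between-group discrepancy. This note proves their theorem by summing the inequality $(a-b)^2\le 2a^2+2b^2$ over the scores and taking one expectation. The constant is unchanged and no assumption is added. The Cauchy–Schwarz inequality, the triangle inequality and the expansion of the decision statistic are not needed. The bounds for multivariate and correlated functions follow from the same argument, as does the weighted bound in the revised version of their article.

**Keywords**: Functional data analysis, Misclassification probability, Nearest centroid classifier, Second moment operator.

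## 1 Introduction

Two populations of curves may share a mean function and still differ in how they fluctuate, as brain signals do before and after a stroke. For such data, Jiao et al. (2020) classify a new curve by the products of its scores. They compute the squared distances $D_0$ and $D_1$ from these products to their expectations in the two groups, and choose the nearer group. Their main result, Theorem 1, states that a curve from group $g$ is misclassified with probability at most $4V_g/\Delta$. Here $V_g$ is the total variance of the products and $\Delta$ is the squared distance between the two centroids.

The contribution of this note is a simpler proof of that theorem. Term by term, $\Delta\le 2D_0+2D_1$. A curve from group $g$ can be misclassified only if $D_g$ is the larger of the two distances, so
$$\Delta\cdot\mathbf 1\{\text{misclassified}\}\le 4D_g .$$
The expectation of this inequality is the theorem.

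Several arguments for bounds of this type are available. Jiao et al. (2020) expanded $D_0-D_1$ into a centered linear statistic and a constant, applied Chebyshev's inequality, and bounded the variance of the statistic by the Cauchy–Schwarz inequality. Jiao et al. (2023) gave a version of the theorem with several weighted lags. Luthra et al. (2026) projected onto the line joining the centroids and applied Cantelli's inequality. Their bound for known centroids is sharper, and it implies $4V_g/\Delta$ once the variance along that line is compared with the total variance. Galanti et al. (2022, Proposition 5) treated estimated centroids by triangle inequalities and Markov's inequality, with a larger constant.

The last of these is the closest to the present proof. With known centroids, it reduces to the classical observation that a misclassified point lies at least half the separation away from its own centroid (see Tsybakov (2009, Section 2.2) for the same step in minimax theory). Combined with Markov's inequality, this also gives the constant 4. Our proof is the squared, coordinatewise form of that observation. The squared form is itself familiar from the analysis of $k$-means, for example in the proof of Lemma 5.3 of Lei & Rinaldo (2015), and we do not claim it as a new device.

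Relative to these arguments, the proof below has the following features:

- It needs no inequality between vectors. Each earlier route uses the Cauchy–Schwarz inequality or a consequence of it, whereas here it is enough that the square of a real number is nonnegative.
- It introduces no auxiliary statistic, projection or square root. The only random quantities are the two distances that the classifier computes and the indicator of an error.
- It has no variance to bound, because the expectation of $D_g$ is $V_g$ by definition.

Section 2 fixes notation. Section 3 states the bounds for independent, multivariate and correlated functions, and Section 4 concludes. The proofs are in the appendix.

## 2 Preliminaries

- Curves are random elements of a real separable Hilbert space $H$, which is $L^2([0,1])$ in the univariate case. The Hilbert–Schmidt norm is written $\|\cdot\|_S$.
- The two groups are $\Pi_0$ and $\Pi_1$. We write $E_g$ and $\operatorname{var}_g$ for expectation and variance when the new object comes from $\Pi_g$. The probability that such an object is assigned to the other group is $P(\Pi_{1-g}|\Pi_g)$.
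- For real numbers $a$ and $b$,
$$(a-b)^2\le 2a^2+2b^2, \tag{1}$$
because the right side exceeds the left by $(a+b)^2$.

## 3 Model and misclassification bounds

### 3.1 General setting

Let $Y$ be the curve to be classified, and let $C_g(x)=E_g[\langle Y,x\rangle Y]$ be the second moment operator of $\Pi_g$. Fix $\nu_1,\dots,\nu_d\in H$ and put
$$y_{ij}=\langle Y,\nu_i\rangle\langle Y,\nu_j\rangle,\qquad S^g_{ij}=\langle C_g\nu_i,\nu_j\rangle=E_g\,y_{ij},\qquad \sigma^{(g)}_{ij}=\operatorname{var}_g(y_{ij}).$$
The squared distances to the centroids and the discrepancy between the groups are
$$D_g=\sum_{i,j=1}^d\big(y_{ij}-S^g_{ij}\big)^2,\qquad \Delta=\sum_{i,j=1}^d\big(S^0_{ij}-S^1_{ij}\big)^2 .$$
The classifier assigns $Y$ to $\Pi_0$ if $D_0<D_1$, and to $\Pi_1$ otherwise. The bounds below also hold under any other rule for ties. As in the theorems of Jiao et al. (2020), the centroids and the functions $\nu_i$ are population quantities.

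The SMFC scales the curves to unit norm. It takes for $\nu_1,\dots,\nu_d$ the orthonormal eigenfunctions of $C_0-C_1$ with the largest squared eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. For this choice $\Delta=\lambda_1+\dots+\lambda_d$, so the hypothesis $\|C_0-C_1\|_S>0$ of Jiao et al. (2020) says exactly that $\Delta>0$. We allow arbitrary $\nu_i$ and do not require the scaling.

### 3.2 Independent functions

The following is Theorem 1 of Jiao et al. (2020).

**Theorem 1.** *If $E_g\|Y\|^4<\infty$ for $g=0,1$ and $\Delta>0$, then*
$$P(\Pi_{1-g}|\Pi_g)\le\frac{4\sum_{i,j=1}^d\sigma^{(g)}_{ij}}{\sum_{i,j=1}^d\langle (C_0-C_1)\nu_i,\nu_j\rangle^2},\qquad g=0,1 .$$

**Remark:** For the SMFC basis, $S^0_{ij}=S^1_{ij}$ whenever $i\ne j$. Deleting the off-diagonal terms therefore changes neither $\Delta$ nor $D_0-D_1$. The same proof, summed over $i=j$ only, reduces the numerator to $4\sum_{i=1}^d\sigma_{ii}^{(g)}$.

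**Remark:** The constant 4 cannot be lowered. For general centroid classifiers this follows from a two-point distribution (Luthra et al. 2026, Proposition D.2), and the example can be realized by mean-zero curves of unit norm. Take orthonormal $e_1,e_2,e_3$, independent symmetric signs $\epsilon_1,\epsilon_2,\epsilon_3$, and
$$Y=\sqrt U\,\epsilon_1e_1+\sqrt{(1-U)/2}\,(\epsilon_2e_2+\epsilon_3e_3).$$
Here $U$ is independent of the signs. In $\Pi_g$ it equals $1/2$ with probability $q\in(0,1)$ and equals $1-g$ otherwise. On the span of the $e_k$ we have $C_0-C_1=(1-q)\operatorname{diag}(1,-\tfrac12,-\tfrac12)$. For $d=1$ this gives $\nu_1=e_1$, $y_{11}=U$, $\Delta=(1-q)^2$ and $\sigma_{11}^{(0)}=q(1-q)/4$. A curve from $\Pi_0$ is misclassified exactly when $U=1/2$. The error probability is thus $q$, the bound is $q/(1-q)$, and their ratio tends to one as $q\to0$.

### 3.3 Multivariate functional data

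Suppose each object consists of $M$ curves $Y_1,\dots,Y_M$ with fixed weights $\omega(1),\dots,\omega(M)$. The classifier is that of Section 3.1 in $H=L^2([0,1])^M$, with
$$Y=(\omega(1)Y_1,\dots,\omega(M)Y_M),\qquad \nu_i=\psi_i=(\psi_{i1},\dots,\psi_{iM}).$$
Define
$$\sigma^{(g)}_{m_1,m_2,ij}=\omega^2(m_1)\,\omega^2(m_2)\operatorname{var}_g\big(\langle Y_{m_1},\psi_{im_1}\rangle\langle Y_{m_2},\psi_{jm_2}\rangle\big).$$
Theorem 1 applies directly. Splitting its numerator by channel gives Theorem 2 of Jiao et al. (2020), in the form reached at the end of their proof.

**Theorem 2.** *Under the assumptions of Theorem 1,*
$$P(\Pi_{1-g}|\Pi_g)\le\frac{4M^2\sum_{i,j=1}^d\sum_{m_1,m_2=1}^M\sigma^{(g)}_{m_1,m_2,ij}}{\sum_{i,j=1}^d\langle (C_0-C_1)\psi_i,\psi_j\rangle^2}.$$

### 3.4 Correlated functional data

Now let $Y_1,\dots,Y_{p+1}$ be consecutive curves from one stationary group, to be classified together. For $0\le h\le p$ define
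$$\hat\kappa_{y,h}(x)=\frac1{p+1-h}\sum_{k=1}^{p+1-h}\big(Y_k\langle Y_{k+h},x\rangle+Y_{k+h}\langle Y_k,x\rangle\big),\qquad \kappa_g^{(h)}(x)=E_g\,\hat\kappa_{y,h}(x).$$
By stationarity, $\kappa_g^{(h)}$ is the sum of the second moment operators of $\Pi_g$ at lags $h$ and $-h$.

Fix a nonempty set of lags $L\subseteq\{0,\dots,p\}$. For each $h\in L$, fix functions $\nu_{h,1},\dots,\nu_{h,d_h}$ and a weight $W(h)$ with $0<\tau_1\le W(h)\le\tau_2$. Put
$$y^h_{ij}=\langle\hat\kappa_{y,h}\nu_{h,i},\nu_{h,j}\rangle,\qquad S^h_{g,ij}=\langle\kappa_g^{(h)}\nu_{h,i},\nu_{h,j}\rangle=E_g\,y^h_{ij},$$
$$D_{g,h}=\sum_{i,j=1}^{d_h}\big(y^h_{ij}-S^h_{g,ij}\big)^2,\qquad \Delta_h=\sum_{i,j=1}^{d_h}\big(S^h_{0,ij}-S^h_{1,ij}\big)^2 .$$
The classifier chooses the group with the smaller value of $\sum_{h\in L}W(h)D_{g,h}$.

**Theorem 3.** *If $E_g\|Y_k\|^4<\infty$ for $g=0,1$ and $\sum_{h\in L}\Delta_h>0$, then*
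$$P(\Pi_{1-g}|\Pi_g)\le\frac{4\sum_{h\in L}W(h)\sum_{i,j=1}^{d_h}\operatorname{var}_g(y^h_{ij})}{\sum_{h\in L}W(h)\Delta_h}\le\frac{4(\tau_2/\tau_1)\,|L|\;E_g\max_{h\in L}D_{g,h}}{\sum_{h\in L}\Delta_h}.$$

**Remark:** Take $L=\{0,\dots,p\}$ and the leading eigenfunctions of $\kappa_0^{(h)}-\kappa_1^{(h)}$, so that $\Delta_h$ is the sum of the $d_h$ largest squared eigenvalues. The first inequality is then Theorem 1 of Jiao et al. (2023).

The second inequality gives Theorem 3 of Jiao et al. (2020), whose constant is $4Tp$ with $T$ depending only on $\tau_1$ and $\tau_2$. The lags there start at $0$ in the statement and at $1$ in the algorithm and proof. We use the same lags in the rule and in the bound, and cover both conventions. For $p\ge1$, take $T=\tau_2/\tau_1$ if $L=\{1,\dots,p\}$ and $T=2\tau_2/\tau_1$ if $L=\{0,\dots,p\}$.

## 4 Conclusion

The misclassification bound for the SMFC is the expectation of an inequality that holds for each individual curve. Proving it this way removes the expansion, the fourth-power normalization by $\Delta^2$ and the variance estimate from the original proof. The saving over the classical half-distance argument is smaller: the triangle inequality in $\mathbb R^{d\times d}$ is replaced by the scalar inequality (1), and the final expectation is the step that underlies Markov's inequality. The consistency of the estimated operators, Theorem 4 of Jiao et al. (2020), is a separate result that is neither used nor reproved here.

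## A Technical proofs

*Proof of Theorem 1.* Sum (1) over $i,j$ with $a=y_{ij}-S^1_{ij}$ and $b=y_{ij}-S^0_{ij}$ to get $\Delta\le 2D_0+2D_1$. If $Y$ is assigned to $\Pi_{1-g}$, then $D_{1-g}\le D_g$, and so $\Delta\le4D_g$. Since $D_g\ge0$ in every case,
$$\Delta\cdot\mathbf 1\{Y\text{ is assigned to }\Pi_{1-g}\}\le 4D_g .$$
Take expectations and recall that $S^g_{ij}=E_g\,y_{ij}$:
$$\Delta\,P(\Pi_{1-g}|\Pi_g)\le 4E_gD_g=4\sum_{i,j=1}^d\sigma^{(g)}_{ij}.\qquad\square$$

*Proof of Theorem 2.* Each product of scores is a sum of $M^2$ terms,
$$y_{ij}=\sum_{m_1,m_2=1}^M\omega(m_1)\omega(m_2)\langle Y_{m_1},\psi_{im_1}\rangle\langle Y_{m_2},\psi_{jm_2}\rangle .$$
For real $u_1,\dots,u_N$ we have $(\sum_k u_k)^2\le N\sum_k u_k^2$, the difference being $\sum_{k<l}(u_k-u_l)^2$. Apply this to the $M^2$ centered terms and take expectations. The result is $\sigma^{(g)}_{ij}\le M^2\sum_{m_1,m_2}\sigma^{(g)}_{m_1,m_2,ij}$, which we substitute into Theorem 1. $\square$

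*Proof of Theorem 3.* Summing (1) at lag $h$ gives $\Delta_h\le 2D_{0,h}+2D_{1,h}$. Multiply by $W(h)$ and sum over $h\in L$. Assignment to $\Pi_{1-g}$ forces $\sum_hW(h)D_{1-g,h}\le\sum_hW(h)D_{g,h}$, so
$$\Big(\sum_{h\in L}W(h)\Delta_h\Big)\mathbf 1\{\text{the curves are assigned to }\Pi_{1-g}\}\le4\sum_{h\in L}W(h)D_{g,h}.$$
Since $E_gD_{g,h}=\sum_{i,j}\operatorname{var}_g(y^h_{ij})$, taking expectations proves the first inequality. The second follows from
$$\sum_{h\in L}W(h)D_{g,h}\le\tau_2|L|\max_{h\in L}D_{g,h}\qquad\text{and}\qquad\sum_{h\in L}W(h)\Delta_h\ge\tau_1\sum_{h\in L}\Delta_h .\qquad\square$$
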